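# Equilibrium Exploration in Sponsored Search Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pay-per-click auction learns about an ad only by showing it. If it never explores and bids are truthful, it can lose almost all of the attainable welfare. Li, Mahdian, and McAfee observed that an advertiser in such an auction wants to raise her bid in order to be explored, and left open the game among several such advertisers. We analyze this game with discounting, independent private values, and independent click-through rates. First, suppose that each advertiser bids as a function of her value and her own click history. With one slot, every equilibrium of the repeated first-price auction attains a $1-1/e^2$ fraction of the welfare of the optimal explore-exploit policy. For the second-price auction the fraction is $1-1/e$, provided that nobody bids above her Gittins index. Both constants are tight. Secondly, suppose that strategies may depend on the entire public history. Retaliation can then destroy the welfare of the second-price auction. For any number of equally good slots, we give a descending-price mechanism that needs only an upper bound on the values, and in which *every* Bayes–Nash equilibrium attains a quarter of the optimal welfare, less one price tick per slot. None of these mechanisms explores on its own.

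## 1 Introduction

In sponsored search, advertisers bid for clicks, and the search engine ranks their ads by bid times estimated click-through rate (CTR). The estimate improves only when the ad is shown. An auction that always follows its current estimates is thus the greedy algorithm for a multi-armed bandit problem, and it shares the weakness of that algorithm. Suppose that one ad is known to be worth $2\eta$ per impression, while each of $1/\eta$ new ads is worth $1$ with probability $\eta$ and nothing otherwise. With truthful bids no new ad is ever shown. A patient planner would earn a constant per round by trying them.

The usual remedy is to build exploration into the auction. Li, Mahdian, and McAfee [20] showed that an advertiser has a remedy of her own: facing exogenous prices, she adds a *value of learning* to her bid. They left open the game among several such advertisers, and identified it as the obstacle to proving that exploration raises revenue. This game decides whether an auction needs to explore at all. When every advertiser bids for exploration, do they buy the right amount of it? We make two points.

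First, they buy nearly the right amount when each of them bids, as in [20], on the basis of her value and her own click history. With independent values and CTRs and one slot, the repeated auction then reduces to a static one. This gives the exact worst-case efficiency of both standard formats, measured against the optimal explore-exploit policy. It is $1-1/e^2$ for the first-price auction (Theorem 1). It is $1-1/e$ for the second-price auction, if nobody bids above her Gittins index (Theorem 2). With several equally good slots, the first-price auction still attains $1-1/e$ (Theorem 3). In symmetric one-slot markets with atomless values, the first-price auction has an equilibrium that explores optimally. Compared with a truthful greedy auction, this equilibrium raises revenue from the first round when there are many advertisers and CTRs are uncertain. With two advertisers, it costs the seller exactly the gain in welfare (Theorem 4).

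Second, a constant guarantee is possible with no restriction on strategies. Advertisers who can react to each other can sustain arbitrarily inefficient outcomes in a repeated second-price auction. We instead lease the slots at a price that falls while a slot is vacant and never rises again. With independent values and CTRs and equally good slots, every Bayes–Nash equilibrium of this infinite-horizon game attains a quarter of the optimal welfare, less one price tick per slot (Theorem 5). The mechanism knows neither the priors nor the discount factor.

We do not treat slots with unequal position biases, and we do not claim that the constants in Theorems 3 and 5 are tight.

**Previous Work.** Hummel and McAfee [15] study exploration against exogenous competing bids. Iyer, Johari, and Sundararajan [16] analyze bidders who learn, in a mean-field limit. Choi and Sayedi [8] solve a game between an entrant and an incumbent, and find that a weak incumbent may lower her bid to let the entrant be explored. Under complete information, Bergemann and Välimäki obtain efficient Markov equilibria of dynamic price competition [3, 4]. With private values, their dynamic pivot mechanism [5] has an efficient equilibrium, but the mechanism itself solves the bandit problem. Truthful bandit auctions [1, 9] also do their own exploration.

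The closest work is by Kleinberg, Waggoner, and Weyl [18]. They show that a Dutch auction for one item, with instantaneous costly inspection, is equivalent to a first-price auction without inspection. Section 3 carries their idea over to repeated auctions, using Weber's prevailing charge [23] and the standard view of discounting as random termination. Theorem 1 then follows from the static bound of Jin and Lu [17]. The second-price auction reduces to a nonstandard payment rule and needs its own analysis. There we use independence in the spirit of Hoy, Taggart, and Wang [14].

Theorem 3 combines the smoothness calculation of Syrgkanis and Tardos [22] with the Lagrangian bound used for irrevocable bandit policies [10, 13]. Bowers, Lindgren, and Waggoner [7] obtain a constant price of anarchy for Markov search with posted prices computed from the priors. Theorem 5 uses no priors, although one step of its proof is the balancing argument from prophet inequalities [21]. It contrasts with sequential item auctions, where reactions to deviations cause linear inefficiency [11].

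## 2 Model and Notations

There are $n\ge2$ advertisers and $m\le n$ slots. All slots have the same position bias, normalized to one. Advertiser $i$ has a value per click $v_i\in[0,\bar v]$ and a clickability $\lambda_i$, the probability that an impression of her ad is clicked. These $2n$ numbers are independent, and their distributions are known to the advertisers. Advertiser $i$ knows $v_i$, and nobody knows $\lambda_i$. Payoffs in round $t=0,1,\ldots$ have weight $(1-\delta)\delta^t$, where $0<\delta<1$.

We draw the outcomes of the impressions $N=0,1,\ldots$ of each ad in advance, and call this sequence its *tape*. Let $\hat\lambda_{i,N}$ be the posterior mean of $\lambda_i$ after $N$ impressions, which we assume is always positive. In expectation, impression $N$ is worth $r_{i,N}=v_i\hat\lambda_{i,N}$, and a price $c$ per click costs $c\hat\lambda_{i,N}$. We use these quantities in place of the realized ones. We write $W$ and $R$ for expected discounted welfare and revenue. The benchmark $\mathrm{OPT}$ is the highest welfare of a planner who knows the values and learns the clickabilities from clicks.

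The *score* of an ad is its bid times its estimated clickability, and the $m$ highest scores are shown. Ties favor the lower index, and one score *beats* another if it comes first in this order. In the *first-price* auction a winner pays her bid per click, that is, her score per impression. In the *second-price* auction, which we consider for $m=1$, she pays the second-highest score per impression.

A *bidding rule* specifies the score $s_{i,N}\ge0$ as a function of $v_i$, a private random seed, and the first $N$ outcomes on her tape. Until Section 6, strategies are bidding rules, and an equilibrium is a profile of rules from which nobody gains by switching to another rule. An advertiser thus accounts fully for her effect on future prices, but does not react to her rivals or to calendar time.

Dropping the subscript $i$, the *Gittins index* after $N$ impressions is

$$g_N=\sup_{\tau>N}\frac{E_N\big[\sum_{N\le t<\tau}\delta^t r_t\big]}{E_N\big[\sum_{N\le t<\tau}\delta^t\big]},$$

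where $\tau$ ranges over stopping times and $E_N$ conditions on the value, the seed, and the first $N$ outcomes. We use two classical facts [12, 23]. The supremum is attained at the first $t>N$ with $g_t<g_N$. For $m=1$, it is optimal always to show an ad of highest index. We write $\kappa_N=\min_{t\le N}g_t$.

## 3 Incentives when all advertisers learn

In this section we replace the repeated auction by a single one. Give each advertiser an independent random number $G$ with $\Pr[G=N]=(1-\delta)\delta^N$, and call $K=\kappa_G$ her *effective value*. The following form of Weber's argument [23] explains the name.

**Lemma 1.** *Let $w_N\ge0$ be bounded and determined by the value, the seed, and the first $N$ outcomes. If $w_{N+1}\le w_N$ whenever $\kappa_{N+1}=\kappa_N$, then $E[r_Gw_G]\le E[Kw_G]$. Equality holds if $w_{N+1}=w_N$ whenever $\kappa_{N+1}=\kappa_N$.*

*Proof.* Divide the impressions into maximal intervals on which $\kappa$ is constant. On each interval, $\kappa$ is the index at its start. For $y\ge0$, the impressions of the interval with $w_N>y$ form an initial segment that ends at a stopping time. By the definition of the index, the sum of $\delta^N(r_N-\kappa_N)$ over this segment has nonpositive expectation. If $w$ is constant on the interval, it is known at the start whether the segment is empty or is the whole interval, and the expectation is zero. Integrate over $y$ and sum over the intervals. ∎

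Let $u(p)$ be the best payoff of an advertiser who is shown in every round at a price $p$ per impression, and who may quit at any time, including at once. By Lemma 1, $u(p)=E[(K-p)^+\mid v]$, and this payoff is attained by quitting when the index falls below $p$.

Under any policy, impression $N$ of an ad occurs in some round $N+D_N$, where $D_N\le\infty$ is nondecreasing. Fix the values and the other tapes, and apply Lemma 1 with $w_N=\delta^{D_N}$. The value of this ad, net of a charge $p$ per impression, is then at most $u(p)$. Hence

$$\mathrm{OPT}\le mp+\sum_iE[u_i(p)]\qquad\text{for all }p\ge0. \tag{1}$$

The same bound holds starting from any click histories.

We now turn to the auction. Let $M_{i,N}=\min_{t\le N}s_{i,t}$ be the *running minimum* of advertiser $i$'s scores.

**Lemma 2.** *In every round, the ads shown are those with the $m$ best running minima. The score of every other ad equals its running minimum.*

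*Proof.* This is clear in round $0$, and in all rounds if $m=n$. Suppose it holds in some round, and let $c$ be the best score not shown. In the next round, an ad whose score exceeds its running minimum has just been shown and has kept its old running minimum, which beats $c$. So the same ads beat $c$ whether we rank by score or by running minimum, and there are at most $m$ of them. For all the remaining ads the two numbers agree. ∎

For the rest of this section let $m=1$. Call $B_i=M_{i,G_i}$ the *effective bid* of advertiser $i$. The pairs $(K_i,B_i)$ are independent across advertisers.

Let $T$ be the first round in which some ad $i$ receives its impression number $G_i$. Given all values, seeds, and tapes, $\Pr[T\ge t]=\delta^t$. Discounted payoffs therefore equal expected payoffs in round $T$. In that round, the running minimum of each ad $j$ is at least $B_j$, with equality for the ad shown. By Lemma 2, *the ad shown in round $T$ is the one with the best effective bid.*

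Suppose that this ad is $i$, and consider a rival $j$. Her score in round $T$ is beaten by $B_i$. Each earlier term of her sequence $s_{j,0},s_{j,1},\ldots$ won a round, so it beats $B_i$. Her score in round $T$ is thus the first term of her sequence that $B_i$ beats. Let $Q_i(b)$ be the maximum, over $j\ne i$, of the first term of $j$'s sequence that $b$ beats. Say that $b$ *wins* if it beats $B_j$ for all $j\ne i$, and define

$$x_i(b)=\Pr[b\text{ wins}],\qquad 
p_i(b)=\begin{cases}b\,x_i(b)&\text{(first price)},\\ E[Q_i(b)\mathbf 1\{b\text{ wins}\}]&\text{(second price)}.\end{cases}$$

These functions depend only on the rivals' rules. The advertiser receives an expected value of $E[r_Gx(B)]$, and her utility satisfies

$$U\le E[r_G\,x(B)-p(B)]. \tag{2}$$

Equality holds in the second-price auction. It also holds in the first-price auction if her scores never increase. Let $\pi(k,b)=kx(b)-p(b)$ and $\pi^*(k)=\sup_b\pi(k,b)$.

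**Lemma 3.** *In either auction, the supremum of an advertiser's utility over all rules is $E[\pi^*(K)]$. A best response satisfies $\pi(K,B)=\pi^*(K)$ almost surely, and $E[r_Gx(B)]=E[Kx(B)]$. If $\beta$ is nondecreasing, the rule $s_N=\beta(\kappa_N)$ has utility $E[\pi(K,\beta(K))]$.*

*Proof.* By (2) and Lemma 1 with $w_N=x(M_N)$,

$$U\le E[r_Gx(B)-p(B)]\le E[\pi(K,B)]\le E[\pi^*(K)]. \tag{3}$$

For the rule $\beta(\kappa_N)$, the first two inequalities are equalities. Given a finite set of bids, let $\beta(k)$ be the largest maximizer of $\pi(k,\cdot)$ in that set. This function is nondecreasing because $x$ is. The functions $\pi(\cdot,b)$ are 1-Lipschitz, so countably many of them have supremum $\pi^*$. Enlarging the finite set therefore makes the utility approach $E[\pi^*(K)]$. A best response must then make all of (3) tight. ∎

Let $\omega$ be the advertiser with the best effective bid. We conclude that

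$$W=E[K_\omega]\ \text{ in every equilibrium},\qquad \mathrm{OPT}=E[\max_iK_i]. \tag{4}$$

The second identity is the classical formula for the value of the index policy. It follows by taking $s_N=g_N$ and using the equality case of Lemma 1.

## 4 Efficiency of auctions without exploration

We begin with the first-price auction, for which the reduction leads to a familiar game. We use the theorem of Jin and Lu [17]: every Bayes–Nash equilibrium of a static first-price auction with independent values attains a $1-1/e^2$ fraction of the expected highest value, and this constant is tight.

**Theorem 1.** *Consider the first-price auction with one slot and bidding rules.*

*(a) Every equilibrium has $W\ge(1-1/e^2)\,\mathrm{OPT}$, and the constant cannot be improved.*

*(b) If all advertisers have the same atomless value distribution and the same prior on clickability, there is an equilibrium with $W=\mathrm{OPT}$.*

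*Proof.* By Lemma 3, the pairs $(K_i,B_i)$ form an equilibrium, possibly mixed, of the static first-price auction with independent values $K_i$. The bound follows from (4) and [17]. When all clickabilities equal one, $K_i=v_i$, and every static equilibrium gives an equilibrium in constant rules. So the tight examples of [17], with their high-value bidder listed first, apply here.

In (b), $K_i$ is $v_i$ times an independent positive number. The effective values are thus i.i.d. and atomless. The static auction has the efficient equilibrium $\beta(k)=E[Y\mid Y\le k]$, where $Y$ is the largest of $n-1$ effective values and $\beta(k)=k$ when $\Pr[Y\le k]=0$ [19]. By Lemma 3 the rules $\beta(\kappa_N)$ form an equilibrium, and by (4) it is efficient. ∎

**The second-price auction.** Even without learning, this auction has bad equilibria in which one advertiser bids very high and the others bid zero. These are usually excluded by assuming that nobody bids above her value. Here, bidding above one's value is how exploration is bought, and the right ceiling is the index. Call a rule *conservative* if $s_N\le g_N$ for all $N$.

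Capping a rule at the index never hurts, whatever rules the rivals use. To see this, let $b>b'$. If $b'$ wins, then $Q(b)\ge Q(b')$. If $b$ wins and $b'$ does not, then $Q(b)\ge\max_{j\ne i}B_j\ge b'$. Therefore

$$p(b)-p(b')\ge b'\,(x(b)-x(b')).$$

Replacing $s_N$ by $\min(s_N,g_N)$ replaces $B$ by $\min(B,K)$. With $w_N=(x(M_N)-x(\kappa_N))^+$, the advertiser loses $E[r_Gw_G]$ in value and saves at least $E[Kw_G]$ in payments. By Lemma 1, the saving covers the loss.

**Theorem 2.** *In the second-price auction with one slot, every equilibrium in conservative bidding rules has $W\ge(1-1/e)\,\mathrm{OPT}$. The constant cannot be improved, even for two advertisers with commonly known values.*

*Proof.* Fix an advertiser $i$ and a realization $(k,b)$ of $(K_i,B_i)$. For $j\ne i$, let $C_j$ be the event that $k$ beats $K_j$, and let $L_j(z)$ be the event that a bid $z$ of $i$ beats $B_j$. By (4), it suffices to show that

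$$E[K_\omega\mid \text{all }C_j]\ge(1-1/e)k$$

for almost every $(k,b)$ for which the conditioning event has positive probability. Put

$$y(z)=\prod_{j\ne i}\Pr[L_j(z)\mid C_j],\qquad a=y(b).$$

Since $0\le p_i(z)\le zx_i(z)$, Lemma 3 gives

$$kx_i(b)\ge(k-z)x_i(z)\qquad\text{for all }z. \tag{5}$$

We claim that this inequality survives the conditioning:

$$y(z)\le \frac{ak}{k-z}\qquad\text{for }0\le z<k. \tag{6}$$

This is clear for $z\le b$. If $x_i(b)=0$, then $x_i(z)=0$ by (5), so $y(z)=0$. Assume then that $z>b$ and $x_i(b)>0$.

We first show that one of the events $L_j(b)$ and $C_j$ contains the other, up to a null set. Otherwise there are optimal pairs $(k_1,b_1)$ and $(k_2,b_2)$ for $j$, taken from $L_j(b)\setminus C_j$ and $C_j\setminus L_j(b)$ respectively. Then $k_1>k_2$, and adding the two optimality inequalities gives $x_j(b_1)\ge x_j(b_2)$.

On the other hand, the bids of $i$ that beat $b_1$ and lose to $b_2$ form an interval $I$ of positive length containing $b$. Suppose that $B_i\in I$ and that $b$ beats the effective bids of all advertisers other than $i$ and $j$. Then $j$ wins with $b_2$ and loses with $b_1$. Hence

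$$x_j(b_2)-x_j(b_1)\ge\Pr[B_i\in I]\,x_i(b).$$

A union of intervals of positive length is the union of countably many of them. So for almost every $b$, each such interval containing $b$ has positive probability under $B_i$. This gives a contradiction.

It follows that

$$\frac{\Pr[L_j(z)\mid C_j]}{\Pr[L_j(b)\mid C_j]}\le\frac{\Pr[L_j(z)]}{\Pr[L_j(b)]}.$$

Indeed, if $C_j\subseteq L_j(b)$, the left side is one. If $L_j(b)\subseteq C_j$, it is $\Pr[L_j(z)\cap C_j]/\Pr[L_j(b)]$. Multiplying over $j$ and using (5) proves (6).

Now condition on all the $C_j$, and let $z<k$. If $K_\omega<z$, then $i$ loses. Since the rules are conservative, every effective bid is then at most $B_\omega\le K_\omega<z$. So $b$ loses and $z$ would win, which has probability $(y(z)-a)^+$. By (6),

$$k-E[K_\omega\mid\text{all }C_j]\le\int_0^k\Big(\min\Big\{1,\frac{ak}{k-z}\Big\}-a\Big)dz=ka\ln\frac1a\le\frac ke .$$

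This proves the bound.

For tightness, fix a small $\eta>0$. Let $Z\in[0,1-1/e]$ have the distribution function $F(z)=\min\{1,1/(e(1-z))\}$ for $0\le z<1$, so that $E[Z]=1-2/e$. Advertiser 1 has $v_1=1/\eta$ and $\lambda_1=\eta Z$. Advertiser 2 has $v_2=1-2\eta$ and $\lambda_2=1$. The score of advertiser 1 is her index, rounded down to a multiple of $\eta$. We need two facts about her.

First, her index falls by at most $\eta$ per impression. The index is the supremum over $\tau$ of $E[ZT_\tau(Z)]/E[T_\tau(Z)]$ under the current posterior, where $T_\tau(Z)$ is the expected discounted number of impressions given $Z$. A click reweights the posterior by $Z$, which does not decrease these ratios, by Cauchy–Schwarz. A non-click reweights it by a factor in $[1-\eta,1]$, which preserves at least a $1-\eta$ fraction of each ratio. Her score therefore descends one grid step at a time.

Second, $K_1$ converges to $Z$ in distribution as $\delta\to1$. We have $E(K_1-p)^+=u_1(p)\le E(Z-p)^+$. Observing $L$ impressions and then staying forever if $r_L>p$ gives

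$$u_1(p)\ge\delta^LE(r_L-p)^+-(1-\delta^L)p .$$

Since $r_L\to Z$, we get $E(K_1-p)^+\to E(Z-p)^+$ for every $p\ge0$, which implies the claim.

Consider the effective bid of advertiser 2. Rounding it up to the grid changes nothing, and neither does raising it beyond $s_{1,0}+\eta$. A bid of zero earns nothing. A grid bid $b\in[\eta,s_{1,0}+\eta]$ wins when $K_1<b$, and by the first fact it pays $b-\eta$. Her utility is therefore

$$(1-\eta-b)\Pr[K_1<b]\ \longrightarrow\ (1-\eta-b)F(b)\qquad(\delta\to1).$$

The limit is positive at $b=\eta$ and strictly decreasing in $b$. There are finitely many relevant grid points, so for $\delta$ near one the constant score $\eta$ is a best response. Against it, advertiser 1 wins exactly when $K_1\ge\eta$ and pays $\eta$, which is optimal by Lemma 3. Both rules are conservative. The welfare is

$$(1-2\eta)\Pr[K_1<\eta]+E[K_1\mathbf 1\{K_1\ge\eta\}].$$

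As $\delta\to1$ and then $\eta\to0$, this tends to $1/e+E[Z]=1-1/e$, while $\mathrm{OPT}\ge1-2\eta$. ∎

Without learning, the second-price auction has an efficient dominant-strategy equilibrium, and the first-price auction can lose welfare. Learning reverses the ranking of their worst cases. In the example, advertiser 2 bids far below her value, because letting her rival be explored lowers the price. So the result of [20] that optimal bids are at least values does not extend to rivals who also learn.

**Existence.** Theorem 2 does not assert that an equilibrium exists for continuous bids. One does exist if scores must be multiples of a tick $\varepsilon$ and the conservative ceiling is rounded up to a tick. We use Balder's theorem [2]: a Bayesian game with independent types, compact metric action spaces, and bounded measurable payoffs that are continuous in the actions has an equilibrium. Take as actions the tables from click sequences to ticks between $0$ and $\bar v+\varepsilon$, capped at the ceiling. The capping argument applies with $\kappa$ rounded up, so the resulting rules are best responses among all rules on the grid. In the proof of Theorem 2, $K_\omega<z$ now implies that some grid bid below $z+2\varepsilon$ wins. This gives $W\ge(1-1/e)\mathrm{OPT}-2\varepsilon$.

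**Several slots.** For $m>1$ the index policy need not be optimal, and we use the bound (1) instead.

**Theorem 3.** *In the first-price auction with any number of equally good slots, every equilibrium in bidding rules has $W\ge(1-1/e)\,\mathrm{OPT}$.*

*Proof.* For $p>0$, let $T(p)$ be the first round in which fewer than $m$ running minima are at least $p$, and let $f(p)=E[\delta^{T(p)}]$. Before round $T(p)$ every winner pays at least $p$, so

$$R\ge m\int_0^\infty(1-f(p))\,dp .$$

Let $T_{-i}(p)$ be the corresponding round when $i$ is removed and the others keep their rules and tapes. Removing $i$ gives every other ad at least as many impressions by every round. This follows by induction from Lemma 2: if an ad has the same count in both markets, its rivals have weakly lower running minima in the smaller market, so it is shown there whenever it is shown in the larger one. Hence $T_{-i}(p)\le T(p)$.

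Let $i$ deviate to the score $p$ until her index falls below $p$, and to zero afterwards. Suppose her initial index is at least $p$. Until she is first shown, the others evolve as they would without her. So she is first shown no later than $T_{-i}(p)$, in a round that is independent of her tape. By Lemma 2, she remains shown until she lowers her score. The deviation thus earns at least $f(p)E[u_i(p)]$.

By (1), the total utility $U\ge0$ satisfies $U\ge f(p)(\mathrm{OPT}-mp)$ for all $p>0$. If $U\ge\mathrm{OPT}$ we are done. Otherwise,

$$W=U+R\ge U+\int_0^{\mathrm{OPT}-U}\Big(1-\frac U{\mathrm{OPT}-q}\Big)dq=\mathrm{OPT}-U\ln\frac{\mathrm{OPT}}U\ge\Big(1-\frac1e\Big)\mathrm{OPT}. \qquad∎$$

## 5 Revenue of auctions with strategic exploration

Li, Mahdian, and McAfee argue that advertisers bear the cost of exploration, so that revenue rises even in the short term. We examine this claim when exploration comes from equilibrium bids rather than from a bonus in the ranking. The baseline is the *myopic auction*: the second-price auction in which everyone bids her value. Let $W^0$ and $R^0$ be its welfare and revenue.

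**Theorem 4.** *Consider the symmetric one-slot market and the equilibrium of Theorem 1(b).*

*(a) Fix $\delta$ and the distributions, with clickability not constant. For all sufficiently large $n$ and every $t\ge1$, the equilibrium has higher expected discounted revenue over the first $t$ rounds than the myopic auction.*

*(b) If $n=2$, then $R=R^0-(\mathrm{OPT}-W^0)$.*

*Proof.* By the reduction and static revenue equivalence [19], $R=E[K_{(2)}]$, where $K_{(2)}$ is the second-highest effective value.

(a) The equilibrium scores never increase. So the weighted average of expected revenue over the first $t$ rounds is at least $R$. Let $v^*$ be the top of the support of the values, and let $\hat g$ be the initial index of an ad with value one. Stopping after one impression unless it is clicked, and after two otherwise, shows that $\hat g>\hat\lambda_0$. Since $K_i=v_i\hat g$ whenever $G_i=0$, we have $E[K_{(2)}]\to v^*\hat g$ as $n\to\infty$.

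In the myopic auction only the top score changes from one round to the next, so the second-highest score never increases. The revenue of every round is therefore at most $v^*\hat\lambda_0<v^*\hat g$.

(b) Let $\mu=E[r_0]$. Lemma 1 and the martingale property of posterior means give $E[K_i]=\mu$. Thus $R+\mathrm{OPT}=E[K_1+K_2]=2\mu$. In each round of the myopic auction, revenue plus welfare is the sum of the two scores, which also has expectation $2\mu$. So $R^0+W^0=2\mu$. ∎

With enough competition, then, the short-term gain is real and persists. With two advertisers, the seller pays for every gain in efficiency. This is a dynamic counterpart of Board's allocation effect [6].

## 6 Advertisers who react to each other

We now allow strategies to depend on everything that has happened. Standard auctions then fail for the usual folk-theorem reason.

Take one slot, clickabilities equal to one, values $1$, $1$, and $1-\delta$, and $\delta$ near one. Let $L$ be the largest integer with $\delta^L\ge1/2$. In each block of $L$ rounds of the second-price auction, advertisers 1 and 2 are each assigned one round, and advertiser 3 is assigned the rest. The assigned advertiser bids $1-\delta$ and the others bid zero. If anyone wins out of turn, all bid their values forever.

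Winning out of turn earns advertiser 3 nothing, and earns advertiser 1 or 2 at most $1-\delta$. Conforming earns each of the latter at least $(1-\delta)\delta^L/(1-\delta^L)\ge1-\delta$. This is therefore an equilibrium. Nobody bids above her value, and the welfare is an $O(1-\delta)$ fraction of the optimum.

The equilibrium works because a deviator secures only one round before the price rises. The following mechanism removes that threat.

**The descending lease.** Fix a tick $\varepsilon>0$. The mechanism keeps a price $P$, initially $\bar v>0$, a set of *holders*, initially empty, and a pointer that moves cyclically through the advertisers. Each round has three stages.

1. In order of index, each holder keeps or gives up her slot.
2. While some slot is vacant, the pointer moves to the next advertiser. Whenever it passes from $n$ to $1$, the price becomes $\max(P-\varepsilon,0)$. If the advertiser pointed at is not a holder, she is offered a slot, which she may decline unless $P=0$.
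3. The holders are shown, and each pays $P$ for the impression.

Charging $P/\hat\lambda$ per click is equivalent in expectation. All decisions and clicks are public. A strategy is any function of the advertiser's value, her seed, and the public history. Every round ends after boundedly many steps with all slots filled. Equilibria exist by Balder's theorem, since pure plans form a compact metric space on which payoffs are continuous.

The difficulty is that an advertiser cannot simply wait for a good price. Her refusals reveal information, and her rivals may respond by holding the slots forever. We therefore consider only deviations that start at a history reached in equilibrium and that rely on at most one future offer.

Fix an equilibrium. A *step* is one decision, one move of the pointer, or the display of one round together with its clicks. Let $h$ be a finite sequence of steps that has positive probability. Its *current round* is the one whose display comes next.

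The event that $h$ occurs is an intersection of $n$ events, each involving the value, seed, and tape of one advertiser. So the advertisers remain independent given $h$. Moreover, the conditional distribution of an advertiser changes only at steps where she decides or is shown.

Let $W(h)$, $R(h)$, and $U_i(h)$ be the expected welfare, revenue, and utility from the current round on, discounted from that round. Let $R_0(h)$ be the part of $R(h)$ collected in the current round. With $P$ the price at $h$ and $u_i$ evaluated at the current click history, put

$$S_i(h)=E[u_i(P)\mid h],\qquad S(h)=\sum_iS_i(h).$$

Finally, let $J$ consist of the holders, together with the advertiser who made the last step if that step was a decision.

**Lemma 4.** *At every such history,*

$$W(h)+R_0(h)\ \ge\ \sum_{i\in J}S_i(h)+\min\Big\{\sum_{i\notin J}S_i(h),\ m(P-\varepsilon)\Big\}.$$

*Proof.* Say that an advertiser *settles* if she holds a slot until her index is below $P$, and from then on refuses slots whenever she can. Prices never rise. So settling from a decision of her own earns at least $u_i(P)$, whatever the others do. As $h$ has positive probability, a deviation confined to the event $h$ cannot earn more than $U_i(h)$.

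A holder can settle from $h$. This earns at least $u_i(P)$, unless her index is below $P$ and she is already committed to the current round. In that case $u_i(P)=0$, the round unfolds as in equilibrium, and she loses at most her payment for it. So $U_i(h)$ is at least $S_i(h)$ minus her expected payment in the current round. These payments total at most $R_0(h)$.

Suppose the last step was a refusal by $j$, who declined or gave up a slot. She could instead settle from that decision, exactly in the cases where her strategy prescribes the refusal. Hence $U_j(h)\ge S_j(h)$.

Let $D\le\infty$ be the number of displays before the pointer has made $n$ further moves, and let $f=E[\delta^D\mid h]$. An advertiser $i\notin J$ receives her next offer after some number $D_i\le D$ of displays. Until then she neither acts nor is shown. So, given $h$, the delay $D_i$ is independent of her value and tape. Settling from that offer gives $U_i(h)\ge fS_i(h)$.

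During these $D$ displays the price is at least $P-\varepsilon$, so $R(h)\ge(1-f)\,m(P-\varepsilon)$. Add these bounds, use $W(h)=\sum_iU_i(h)+R(h)$, and note that a convex combination of two numbers is at least their minimum. ∎

**Theorem 5.** *For any number $m$ of equally good slots and any discount factor, every Bayes–Nash equilibrium of the descending lease, with unrestricted strategies, has*

$$W\ge\frac{\mathrm{OPT}}4-m\varepsilon .$$

*Proof.* Let $V(h)$ be the conditional expectation, given $h$, of the optimal welfare of a planner who knows the values and starts from the current click histories. Initially $V=\mathrm{OPT}$. By (1),

$$V(h)\le mP+S(h). \tag{7}$$

The process $V$ is a bounded submartingale. Decisions and pointer moves leave the click histories unchanged. Displays add observations that the planner is free to ignore, and they do not change the clickabilities.

Let $\sigma$ be the first history at which $S\ge mP$, and let $t^*$ be its current round, with $t^*=\infty$ if there is no such history. Initially $S=0<mP$, so $\sigma$ has a predecessor $\sigma^-$. By (7), $V<2mP$ at every history before $\sigma$. We claim that

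$$V(\sigma)\le2W(\sigma)+2R_0(\sigma)+4m\varepsilon. \tag{8}$$

Let $P$ be the price at $\sigma$. There are two cases.

Suppose the last step was a decision or a display. It changed neither the price nor $S_i$ for any $i\notin J$. So $\sum_{i\notin J}S_i(\sigma)\le S(\sigma^-)<mP$, and Lemma 4 gives

$$W(\sigma)+R_0(\sigma)\ge S(\sigma)-m\varepsilon .$$

By (7), $V(\sigma)\le2S(\sigma)$, and (8) follows.

Suppose instead that the last step was a move of the pointer. It revealed nothing, so $V(\sigma)=V(\sigma^-)<2m(P+\varepsilon)$. Since $S(\sigma)\ge mP$, Lemma 4 gives $W(\sigma)+R_0(\sigma)\ge m(P-\varepsilon)$. Again (8) follows.

For each $t$, stop $V$ at $\sigma$ or just before the display of round $t$, whichever comes first. This is a bounded stopping time. Writing $P_t$ for the price paid in round $t$, optional stopping gives

$$\mathrm{OPT}\le E\big[2mP_t\mathbf 1\{t<t^*\}+V(\sigma)\mathbf 1\{t\ge t^*\}\big].$$

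Average over $t$ with weights $(1-\delta)\delta^t$ and apply (8). The term $R_0(\sigma)$ supplies the revenue of round $t^*$, so

$$\mathrm{OPT}\le2E\Big[(1-\delta)\sum_{t\le t^*}\delta^tmP_t\Big]+2E\big[\delta^{t^*}W(\sigma)\big]+4m\varepsilon .$$

The first expectation is at most $R$. The second is at most $W$, because welfare is nonnegative in every round. Finally, $R\le W$, since every advertiser can secure a nonnegative utility by refusing. Hence $\mathrm{OPT}\le4W+4m\varepsilon$. ∎

The proof uses no equilibrium refinement and no bound on overbidding. It therefore covers every collusive arrangement that can be sustained as an equilibrium of this game, even by threats that are not credible.
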